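# Impurity Importance with Threshold Splits – a Marginal Contribution Approach for the General Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Forests of randomized trees are often grown to find out which features matter, and the usual answer is the mean decrease of impurity (MDI). Louppe et al. (2013) proved that, for categorical features and multiway splits, the MDI of totally randomized trees vanishes exactly on the irrelevant features. They left open the case used in practice: binary splits and continuous features. We determine the zero set in that case, for every distribution. Irrelevance is no longer the criterion, and an irrelevant feature can receive almost all of the importance. A feature has zero MDI exactly when it is *detached*: it belongs to a group that is independent of the other features and absent from the regression function. The same holds for Extra-Trees up to a sharp bound on the number of candidate splits. Our tool is the Marginal Contribution Feature Importance of Catav et al., with boxes as contexts. We bound this score from both sides by the distance from detachment, with an optimal exponent in the lower bound.

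## 1 Introduction

The MDI of a feature adds up the impurity removed by all splits on that feature. It is widely used to screen variables, so it is natural to ask what a nonzero MDI says about the data.

Louppe, Wehenkel, Sutera and Geurts [1] answered this for an infinite sample and totally randomized trees that split a categorical feature into all of its values at once. In that setting MDI has a closed form, sums to the available information, vanishes exactly on the irrelevant features, and is unaffected by their removal. They asked for an extension to binary splits and continuous features [1, 2]. Sutera [3, Section 5.7.2] states that the equivalence with irrelevance persists for binary splits of categorical features. We show that it does not, and we find the correct statement.

Our approach comes from Catav et al. [4]. Their Marginal Contribution Feature Importance (MCI) scores a feature by its largest gain over all contexts. MDI is a weighted sum of gains, with weights that depend on the data in a complicated way. The largest gain is easier to study, because it behaves like a norm of a polynomial. We first find when the largest gain is zero, and then show that a forest reaches the contexts in which it is not.

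This paper makes four contributions:

1. We characterize the features with zero MDI under random threshold splits, for all distributions. With $n$ features, $2n-1$ levels suffice and may be necessary.
2. We extend the characterization to Extra-Trees, with sharp conditions under which competition between splits masks no feature.
3. We prove a distribution-free stability theorem for the maximal gain, with an optimal exponent.
4. We give analogues of the other three properties in [1], and show that an irrelevant feature can take a $1-\varepsilon$ share of the importance.

## 2 Splitting Scenarios

Two choices determine what a tree can detect: the form of its splits and the way they are selected.

**Multiway-random (the categorical scenario):** A node is split on a random feature, with one child per value. Each feature is either fully known or fully unknown in a node. This is the setting of [1].

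**Multiway-competitive (the masking scenario):** The best of $K$ random features is used. A relevant feature can now be hidden by a better one [1], although strongly relevant features remain visible in fully grown trees [5].

**Threshold-random (the open scenario):** A node is split on a random feature at a random threshold. A feature can be partly known, and partial knowledge can create dependence that neither ignorance nor full knowledge creates.

**Threshold-competitive (the Extra-Trees scenario):** The best of $K$ random threshold splits is used [6].

We treat the last two scenarios. As in [1], importances are computed from the distribution itself. The additional bias caused by fitting a finite sample [7] is a separate matter.

## 3 Definitions and Notations

Let $X=(X_1,\dots,X_n)$ have any distribution on $[0,1]^n$. The label $Y$ lies in a compact convex subset of $[0,1]^d$, on which $\phi$ is continuous and strictly convex. Class labels are encoded as indicator vectors, or as a bit when there are two classes. The choice $\phi=\|\cdot\|^2$ gives the variance and Gini impurities, and negative entropy gives information gain.

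An *interval* is a set $\{x\in\mathbb R:s<x\le t\}$ with $-\infty\le s\le t\le\infty$. A *box* is a product of intervals. Put

$$P(B)=\Pr(X\in B),\qquad M(B)=\mathbb E[Y\mathbf 1_{X\in B}],\qquad \Phi(B)=P(B)\,\phi\!\left(\frac{M(B)}{P(B)}\right),$$

with $\Phi(B)=0$ if $P(B)=0$. Splitting $B$ on feature $i$ at $t$ gives $B^-=B\cap\{x_i\le t\}$ and $B^+=B\setminus B^-$. The *gain* is

$$\Delta(i,t,B)=\Phi(B^-)+\Phi(B^+)-\Phi(B)\ \ge 0 .$$

It is positive exactly when both children have positive probability and different label means.

*Extra-Trees* with parameter $1\le K\le n$ start from the root $\mathbb R^n$. The *range* of a feature in a node runs from its essential infimum to its essential supremum there. The feature is *live* if this range has positive length, and a node with no live feature is a leaf. At any other node, $K$ live features are drawn without replacement, or all of them if there are fewer. Each receives an independent uniform threshold in its range. The split with the largest gain is used, with ties broken uniformly. The case $K=1$ gives *totally randomized trees*.

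We write $\mathrm{MDI}_K^L(i)$ for the expected total gain of the splits on $i$ in the first $L$ levels, where $L\le\infty$. We abbreviate $\mathrm{MDI}=\mathrm{MDI}_1^\infty$.

Feature $i$ is *irrelevant* [8] if $Y\perp X_i\mid X_S$ for every $S\subseteq[n]\setminus\{i\}$. The following notion will replace irrelevance.

**Definition 1.** A set $U\subseteq[n]$ is *detached* if $X_U\perp X_{U^c}$ and $\mathbb E[Y\mid X]$ is almost surely a function of $X_{U^c}$. A feature is *detached* if it belongs to a detached set, and *attached* otherwise.

For class labels this says $X_U\perp(X_{U^c},Y)$. Geiger and Heckerman [9] studied this relation under the name *uncoupled*. They showed that it implies irrelevance and that the converse fails in general. They also proved the converse for strictly positive binary and regular Gaussian distributions. Peña et al. [10] obtained a related result under positivity and weak transitivity. With boxes as contexts, we will need no such assumption.

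Two other results on MDI are close to ours. Sutera et al. [11] identified the formula of [1] as a Shapley value. Scornet [12] analyzed regression trees with continuous inputs. He obtained a variance decomposition for independent inputs without interactions, and showed that importance can be ill-defined under dependence or interactions.

## 4 Marginal Contribution over Boxes

### 4.1 The Axioms

The axioms of [4] select the smallest score that dominates the ablation gain and cannot grow when features are eliminated. A tree eliminates examples instead of features, so we make the same change in the axioms.

**Definition 2.** A score $I_P(i)\ge 0$, defined for every law $P$ of $(X,Y)$, is *valid* if it satisfies:

1. **Split contribution:** $I_P(i)\ge\Delta(i,t,\mathbb R^n)$ for every $t$.
2. **Restriction:** $I_P(i)\ge P(B)\,I_{P|B}(i)$ for every box with $P(B)>0$.
3. **Minimalism:** $I$ is pointwise at most every score that satisfies axioms 1 and 2.

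**Theorem 1.** *The only valid score is the box-MCI*

$$J(i)=\sup_{B,\,t}\Delta(i,t,B).$$

*Moreover, $J(i)=0$ if and only if $i$ is detached.*

The first assertion adapts the argument of [4]. The second follows from a quantitative statement. For a scalar label $Y\in[0,1]$, let $X_0$ be a bit with $\Pr(X_0=1\mid X,Y)=Y$. For $U\subseteq[n]$, put $\bar U=\{0,\dots,n\}\setminus U$ and

$$\tau(U)=\sup_{B,B'\text{ boxes}}\big|\Pr(X_U\in B,\,X_{\bar U}\in B')-\Pr(X_U\in B)\Pr(X_{\bar U}\in B')\big| .$$

Then $\tau(U)=0$ exactly when $X_U\perp X_{\bar U}$, which means that $U$ is detached. So $\tau_i=\min_{U\ni i}\tau(U)$ measures how far $i$ is from being detached.

**Theorem 2.** *Let $Y\in[0,1]$ and $\phi(y)=y^2$. For every distribution and every feature,*

$$\big(2^{-21(n+1)}\,\tau_i\big)^{2n}\ \le\ J(i)\ \le\ 2\tau_i .$$

*No bound $J(i)\ge c_n\tau_i^{\kappa}$ with $c_n>0$ and $\kappa<2n$ holds for all distributions.*

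The main step is that maximal dependence over boxes is approximately transitive. Suppose that $a$ depends on $k$ in one box, and $k$ depends on $b$ in another, possibly disjoint, box. Then $a$ depends on $b$ in some third box. Both theorems are proved in Appendix A.

### 4.2 Properties of the Impurity Importance

The next theorem is our answer to the question of [1].

**Theorem 3.** *Assume that no feature is constant. Let $u$ be the number of detached features, and let $2n-1\le L\le\infty$. Detached features have $\mathrm{MDI}_K^L=0$ for every $K$. Conversely:*

- ***Arbitrary features:** if $K\le u+1$, every attached feature has $\mathrm{MDI}_K^L>0$.*
- ***Continuous features:** suppose that no feature has an atom. If $K\le u+2$, every attached feature has $\mathrm{MDI}_K^L>0$. For larger $K$, at most $K-1-u$ attached features have $\mathrm{MDI}_K^L=0$.*

*In particular, $\mathrm{MDI}(i)=0$ if and only if $i$ is detached.*

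Section 5 shows that the bounds on $L$, on $K$ and on the number of masked features are all sharp. For a fixed $K$, the theorem implies that appending $K-1$ independent noise features makes every attached feature visible.

The remaining results of [1] take the following form.

**Theorem 4.** *For totally randomized trees:*

- ***Efficiency:** $\sum_i\mathrm{MDI}(i)=\mathbb E\,\phi(\mathbb E[Y\mid X])-\phi(\mathbb EY)$.*
- ***Invariance:** deleting detached features does not change the MDI of the others.*
- ***Decomposition:** suppose that the law of $X$ has the same null sets as the product of its marginals. Grow an independent one-dimensional totally randomized tree on each feature. For $k\in\mathbb Z_{\ge0}^n$, let $\Pi_k$ be the product of their partitions at depths $k_1,\dots,k_n$, and let $\nu(k)=\mathbb E\sum_{B\in\Pi_k}\Phi(B)$. Then, with $|k|=\sum_jk_j$,*

$$\mathrm{MDI}(i)=\sum_{k}\frac{|k|!}{k_1!\cdots k_n!}\;n^{-|k|-1}\big(\nu(k+e_i)-\nu(k)\big).$$

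For binary features, $\nu(k)$ depends only on the support of $k$, and the formula reduces to the Shapley value of [1, 11]. Theorem 3 is proved in Appendix A and Theorem 4 in Appendix B.

### 4.3 Computation and Approximation

Catav et al. approximate MCI by sampling contexts. A forest does the same for the box-MCI, and each of the two scores controls the other.

**Theorem 5.** *Let $Y\in[0,1]$ and $\phi(y)=y^2$, and let every feature have a marginal density bounded by $\Lambda$. For $2n+1\le L<\infty$,*

$$\frac{J(i)}2\left(\frac{J(i)}{18n^2\Lambda}\right)^{2n+1}\le\ \mathrm{MDI}_1^L(i)\ \le\ (2^L-1)\,J(i).$$

With Theorem 2, this shows that for fixed $n$, $L$ and $\Lambda$, the importance of $i$ is small if and only if $\tau_i$ is small. No joint density or smoothness is needed. The proof is in Appendix C.

## 5 Examples

### 5.1 Example I: Depth

Let $n\ge2$, and let $X_1,\dots,X_{n-1}$ be independent and uniform on four ordered values, labelled $1,2,3,4$. Put $\alpha=(1,-1,0,0)$ and $\beta=(0,0,1,-1)$. Given these features, let $X_n$ and $Y$ be independent bits with

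$$\mathbb E[2X_n-1\mid X_{<n}]=\tfrac12\prod_{j<n}\alpha(X_j),\qquad \mathbb E[2Y-1\mid X_{<n}]=\tfrac12\prod_{j<n}\beta(X_j).$$

Condition on $X_j\in I_j$ for all $j<n$. Since $\alpha\beta=0$ pointwise, the covariance of $2X_n-1$ and $2Y-1$ is

$$-\tfrac14\prod_{j<n}\bar\alpha(I_j)\,\bar\beta(I_j),$$

where bars denote averages. For intervals, this is nonzero exactly when every $I_j$ equals $\{2,3\}$.

Singletons and full ranges give zero, so $X_n$ is irrelevant. Yet $J(n)>0$, so $\mathrm{MDI}(n)>0$ by Theorems 1 and 3. This strictly positive categorical distribution is therefore a counterexample to the equivalence stated in [3]. Each side $\{2,3\}$ takes two splits to reach, so fewer than $2n-1$ levels give $X_n$ zero importance.

Random thresholds are essential. Take $n=2$ and optimize the thresholds, as Breiman's forests do. While $X_2$ is unsplit, the first cut of $X_1$ separates $4$ from the rest, and the next separates $3$ from $\{1,2\}$. The attached feature $X_2$ then never has positive gain.

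### 5.2 Example II: Irrelevance

The effect in Example I is small. With continuous features it can be almost as large as the total importance.

**Theorem 6.** *For every $\varepsilon>0$ and every impurity $\phi$ on $[0,1]$, there are two features with a positive joint density on $[0,1]^2$ and a binary label such that $Y$ is a nonconstant function of $X_1$, the feature $X_2$ is irrelevant, and*

$$\mathrm{MDI}(2)\ge(1-\varepsilon)\big(\mathrm{MDI}(1)+\mathrm{MDI}(2)\big).$$

The label is the parity of a coarse digit and a very fine digit of $X_1$. The feature $X_2$ carries a noisy copy of the fine digit at an intermediate scale, where the tree meets it first. Appendix D gives the proof.

### 5.3 Example III: Masking

In both cases below, $K=n$ and $u$ of the features are independent uniform noise.

For $K=u+2$, let $Y=X_1$ be a fair bit and let $X_2$ be a noisy copy of it. The root is always split on $X_1$, so the attached feature $X_2$ is masked. This is the masking effect of [1].

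For $K\ge u+3$, let all features be independent and uniform. Let $Y=(X_1+\chi)/2$, where $\chi$ is the parity of the bits $\mathbf 1[X_j>1/2]$ for $2\le j\le K-u$. In a box that restricts only $X_1$, every split on $X_1$ has positive gain and every other split has zero gain. Thus only $X_1$ is ever split, and $K-1-u$ attached features are masked.

## 6 Conclusion

With random threshold splits, a positive impurity importance means that a feature is attached to the label. It does not mean that the feature is relevant. We obtained this by passing from a weighted sum of gains to the maximal gain of [4], which is approximately transitive over boxes. Forests with optimized thresholds still give zero importance to detached features, but Example I shows that their zero set can be larger, and we do not characterize it. We have also not optimized the dependence of the constants on $n$.

## A Proofs

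### A.I Detached Sets

**Lemma 1.**

*(a) The sets $U$ with $X_U\perp X_{U^c}$ are closed under union and intersection.*

*(b) The set $U^*$ of all detached features is a detached set.*

*(c) If $P(B)>0$, the label mean in $B$ is unchanged when the sides indexed by $U^*$ are replaced by $\mathbb R$. In particular, splits on detached features have zero gain.*

*Proof.* (a) Take two such sets $U$ and $W$. The vectors $X_U$ and $X_{U^c}$ are independent, and $W$ divides each into two independent parts. The four parts are therefore mutually independent.

(b) If $U$ and $W$ are detached, then $\mathbb E[Y\mid X]=g(X_{U^c})=\mathbb E[g(X_{U^c})\mid X_{W^c}]$ for some $g$. By the independence of the four parts, this is a function of $X_{U^c\cap W^c}$. Hence $U\cup W$ is detached.

(c) By (b), imposing the sides indexed by $U^*$ multiplies $P$ and $M$ by the same factor. ∎

### A.II Stability of the Maximal Gain

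Here $Y\in[0,1]$, $\phi(y)=y^2$ and $N=n+1$. For a finite linear combination $w$ of interval indicators, let $\|w\|$ be the infimum of $\sum_r|c_r|$ over all representations $w=\sum_rc_r\mathbf 1_{I_r}$. Note that $|w|\le\|w\|$ pointwise. Define the multilinear form

$$T(w_0,\dots,w_n)=\mathbb E\prod_{j=0}^n w_j(X_j).$$

For $a\ne b$, put $f,f'$ in slot $a$, put $g,g'$ in slot $b$, and put $w=(w_j)_{j\ne a,b}$ in the other slots. Set

$$D_{ab}(f,f';g,g';w)=T(f,g,w)\,T(f',g',w)-T(f,g',w)\,T(f',g,w).$$

Let $\gamma_{ab}=\gamma_{ba}$ be the supremum of $|D_{ab}|$ when every argument is an interval indicator. For multi-affine polynomials, such determinants are known as Rayleigh differences [13], and their vanishing is a known test for factorization [14].

**Lemma 2.** $\ |D_{ab}(f,f';g,g';w)|\le2^{N-2}\,\gamma_{ab}\,\|f\|\|f'\|\|g\|\|g'\|\prod_{j\ne a,b}\|w_j\|^2$.

*Proof.* Let $Q$ be a quadratic form with $|Q(\mathbf 1_I)|\le c$ for every interval $I$, and write $Q(\cdot,\cdot)$ for its symmetric bilinear form. With $H_t=\mathbf 1_{(-\infty,t]}$,

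$$2Q(H_t-H_s,\,H_{t'}-H_{s'})=Q(H_t-H_{s'})+Q(H_s-H_{t'})-Q(H_t-H_{t'})-Q(H_s-H_{s'}).$$

Each argument on the right is an interval indicator up to sign. Thus $|Q(\mathbf 1_I,\mathbf 1_{I'})|\le2c$ for all intervals, and so $|Q(v)|\le2c\|v\|^2$ for all $v$.

Now $D_{ab}$ is linear in each of $f,f',g,g'$, and is a quadratic form in each of the $N-2$ functions $w_j$. Apply the bound to one slot at a time. ∎

The next lemma is a standard logarithmic mean estimate in the style of Mahler.

**Lemma 3.** *If $p$ and $q$ are polynomials of degree at most $m$, then $|p(0)q(1)|\le(4e)^{2m}\max_{[0,1]}|pq|$.*

*Proof.* Assume $p(0)q(1)\ne0$, and write $p(\lambda)=p(0)\prod_z(1-\lambda/z)$ over the complex roots. If $|z|\ge2$, the factor has modulus at least $1/2$ on $[0,1]$. Otherwise its modulus is at least $|\lambda-\operatorname{Re}z|/2$. For every real $x$,

$$\int_0^1\log|\lambda-x|\,d\lambda\ \ge\ \int_{-1/2}^{1/2}\log|s|\,ds=-\log(2e).$$

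Hence $\int_0^1\log|p|\ge\log|p(0)|-m\log(4e)$. Apply the same bound to $q(1-\lambda)$ and add. ∎

**Lemma 4 (transitivity).** *For distinct $a,b,k$, we have $\gamma_{ak}\gamma_{bk}\le2^{15N}\gamma_{ab}$.*

*Proof.* Let $\theta=(f,f',g,g',h,h',w)$ list two functions for each of the slots $a,b,k$, and one for every other slot, all of norm at most one. Omitting $w$ from the notation, put

$$p(\theta)=T(f,g,h)\,T(f',g,h')-T(f,g,h')\,T(f',g,h),$$

$$q(\theta)=T(f,g,h)\,T(f,g',h')-T(f,g,h')\,T(f,g',h).$$

So $p$ is $D_{ak}$ with $g$ in slot $b$, and $q$ is $D_{bk}$ with $f$ in slot $a$. Define

$$h^*=T(f,g,h)\,h'-T(f,g,h')\,h,\qquad\text{so that }\|h^*\|\le2 .$$

Then $T(f,g,h^*)=0$, $T(f',g,h^*)=p(\theta)$ and $T(f,g',h^*)=q(\theta)$. Therefore $D_{ab}(f,f';g,g';h^*,w)=-p(\theta)q(\theta)$, and Lemma 2 gives

$$|p(\theta)q(\theta)|\le2^N\gamma_{ab}.\tag{1}$$

Now take any two lists $\theta^0,\theta^1$ of interval indicators. Inequality (1) holds along the segment $(1-\lambda)\theta^0+\lambda\theta^1$. On this segment, $p$ and $q$ are polynomials in $\lambda$ of degree at most $2N$. By Lemma 3 and $(4e)^4<2^{14}$,

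$$|p(\theta^0)q(\theta^1)|\le(4e)^{4N}2^N\gamma_{ab}\le2^{15N}\gamma_{ab}.$$

Take the supremum over $\theta^0$ and $\theta^1$. ∎

**Lemma 5 (cuts).** *For nonempty $U\subseteq[n]$, we have $\tau(U)\le2^{6N}\max_{a\in U,\,b\in\bar U}\gamma_{ab}$.*

*Proof.* Call the maximum $\gamma$ and fix intervals $I_0,\dots,I_n$. For $z\in[0,1]^N$, let $w_j=(1-z_j)\mathbf 1_{I_j}+z_j$ and $F(z)=T(w_0,\dots,w_n)$. Each $w_j$ has norm at most one. Since $F$ is affine in each variable,

$$F\,\partial_a\partial_bF-\partial_aF\,\partial_bF=D_{ab}(\mathbf 1_{I_a},1;\mathbf 1_{I_b},1;w).$$

On $[1/2,1]^N$ we have $2^{-N}\le F\le1$. There, Lemma 2 gives $|\partial_a\partial_b\log F|\le8^N\gamma/4$ for $a\in U$ and $b\in\bar U$.

Write $F(s,t)$ for the value with $z_j=s$ on $U$ and $z_j=t$ on $\bar U$. There are at most $N^2/4$ pairs $(a,b)$, and $F(1,1)=1$. For $s\in[1/2,1]$, integrating the mixed derivative over $[s,1]^2$ gives

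$$\big|\log F(s,s)-\log\big(F(s,1)F(1,s)\big)\big|\le N^28^N\gamma/64 .$$

The exponential is 1-Lipschitz on $(-\infty,0]$. So the polynomial $R(s)=F(s,s)-F(s,1)F(1,s)$, of degree at most $N$, obeys the same bound on $[1/2,1]$.

By Chebyshev's extremal inequality, a real polynomial of degree at most $N$ that is bounded by one on $[-1,1]$ is bounded by $(2|x|)^N$ for $|x|\ge1$. Substituting $x=4s-3$ yields

$$|R(0)|\le N^248^N\gamma/64\le64^N\gamma .$$

Finally, $R(0)$ is the difference that appears in the definition of $\tau(U)$. ∎

**Proof of Theorem 2.** For a split whose children both have positive probability, let $\delta=P(B^+)M(B^-)-P(B^-)M(B^+)$. Then

$$\Delta(i,t,B)=\frac{\delta^2}{P(B^-)P(B^+)P(B)},\qquad|\delta|\le P(B^-)P(B^+).\tag{2}$$

For all other splits, both $\delta$ and $\Delta$ are zero.

*Upper bound.* Up to sign, $\delta$ is the determinant of the $2\times2$ matrix with entries $\Pr(X_0=y,\,X\in B^\pm)$. Choose $U\ni i$ with $\tau(U)=\tau_i$. The entries are within $\tau_i$ of

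$$\Pr(X_U\in B_U^\pm)\,\Pr(X_0=y,\,X_{U^c}\in B_{U^c}),$$

and these numbers form a matrix of rank at most one. So the smaller singular value is at most $2\tau_i$, while the larger is at most $P(B)$. Hence $|\delta|\le2\tau_iP(B)$, and (2) gives $\Delta\le2\tau_i$.

*Lower bound.* Assume $\tau_i>0$, and join distinct $a,b\in\{0,\dots,n\}$ when $\gamma_{ab}\ge2^{-6N}\tau_i$. The component of $i$ contains $0$, since otherwise Lemma 5 would give an edge leaving it. Applying Lemma 4 along a simple path from $0$ to $i$, with $\ell\le n$ edges, gives

$$\gamma_{0i}\ge2^{15N}(2^{-21N}\tau_i)^\ell\ge2^{15N}(2^{-21N}\tau_i)^n.\tag{3}$$

It remains to compare $\gamma_{0i}$ with $J(i)$. The form $D_{0i}$ is bilinear and alternating in $(f,f')$, and also in $(g,g')$. An interval indicator of the bit $X_0$ equals $0$, $1$, $X_0$ or $1-X_0$. So it suffices to consider $(f,f')=(1,X_0)$.

Expanding the two intervals in slot $i$ gives four terms with $(g,g')=(H_s,H_t)$. Up to sign we may take $s\le t$, and we may then replace $H_t$ by $H_t-H_s$. The result is $\pm\delta$ for the split at $s$ of a box whose $i$-th side is $(-\infty,t]$. By (2), $\delta^2\le J(i)$. Thus $\gamma_{0i}\le4\sqrt{J(i)}$, and (3) gives the lower bound.

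*Optimality.* Let $X_1,\dots,X_n,Y$ be a Markov chain of fair bits in which neighbours have correlation $\rho>0$. Every cut between $X_1$ and $Y$ separates two neighbours, so $\tau_1\ge\rho/4$. Fixing any other feature makes $X_1$ independent of $Y$, so $J(1)=\rho^{2n}/4$. Let $\rho\to0$. ∎

### A.III Uniqueness and the Zero Set of the Score

**Proof of Theorem 1.** Under $P|B$, the gain of the split $(i,t,B')$ is $\Delta(i,t,B\cap B')/P(B)$. Axioms 1 and 2 therefore force $I_P(i)\ge\Delta(i,t,B)$ for every box. The score $J$ satisfies both axioms, because boxes are closed under intersection. So $J$ is the only valid score.

If $i$ is detached, then $J(i)=0$ by Lemma 1(c). Conversely, let $J(i)=0$. Then no split on $i$ separates the means of any coordinate $Y_c$ of the label. Theorem 2 gives a set $U_c\ni i$ that is detached for $Y_c$. By Lemma 1(a), $\bigcap_cU_c$ is detached for $Y$. ∎

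### A.IV The Zero Set of the Impurity Importance

Fix a split with $\Delta=\Delta(i,t,B)>0$. The box $B$ is defined by $r\le2n$ constraints of the form $x_j\le s$ or $x_j>s$. An *$\eta$-perturbation* increases $t$ and each of these $r$ cut values by amounts in $(0,\eta)$. It changes $B$, $B^-$ and $B^+$ only inside the union $S_\eta$ of the $r+1$ corresponding strips $\{s<x_j\le s+\eta\}$.

Call $\eta$ *admissible* if $P(S_\eta)<\min\{P(B^-),P(B^+)\}$ and every $\eta$-perturbation has gain at least $\Delta/2$. All small $\eta$ are admissible, even in the presence of atoms. Indeed, $S_\eta$ decreases to the empty set, and $\Phi$ is a continuous function of $(M,P)$.

**Lemma 6.** *Let $\eta$ be admissible. There is a rule that descends from the root and, at each node, requests a split on a given live feature, with threshold in a given window of length $\eta$ inside its range. It makes at most $r$ requests on features constrained by $B$, and then one on $i$. If the earlier requests are granted, every split allowed by the last has gain at least $\Delta/2$.*

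*Proof.* Treat the constraints in turn. We keep the current node equal, up to a null set, to an intersection of perturbed versions of the constraints already treated. The node then contains the sets $B^\pm\setminus S_\eta$ up to null sets, and both have positive probability.

Consider a constraint on feature $j$ with cut value $s$. If some perturbed version already holds almost surely in the node, make no request. Otherwise, every $s'\in(s,s+\eta)$ has positive probability on both sides in the node: the perturbed constraint fails with positive probability, and it holds on $B\setminus S_\eta$. Thus $j$ is live and the window $(s,s+\eta)$ lies in its range. Request a split there, and move to the child that satisfies the constraint.

The final node is a perturbation of $B$ up to a null set. It contains both sets $B^\pm\setminus S_\eta$, so $(t,t+\eta)$ lies in the range of $i$. Admissibility gives the bound on the gain. ∎

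Call a feature *harmless* in a node if it is live and all its splits there have zero gain. Suppose that a node has $K-1$ harmless features other than the requested one. The tree may draw exactly these $K$ features, hit the window, and break any tie in favour of the request. So the request is granted with conditional probability at least

$$\eta\Big/\Big(K\tbinom nK\Big).\tag{4}$$

**Proof of Theorem 3.** Detached features have zero importance by Lemma 1(c).

Let $i$ be attached. By Theorem 1, some split on $i$ has positive gain in a box $B$. By Lemma 1(c), we may replace the sides indexed by $U^*$ with $\mathbb R$.

We may also replace side $i$ with $\mathbb R$, changing the threshold if necessary. To see this, suppose that the enlarged box $C$ has no positive split on $i$, and let $\mu$ be its label mean. Then $M(C\cap\{x_i\le t\})=\mu\,P(C\cap\{x_i\le t\})$ for all $t$. Taking differences shows that $B^-$ and $B^+$ both have mean $\mu$, a contradiction.

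Thus $r\le2n-2$, and all requests of Lemma 6 except the last are on features outside $U^*\cup\{i\}$. The last request is made within the first $2n-1\le L$ levels.

**Arbitrary features.** The features in $U^*$ are never split along the descent. They are nonconstant and independent of the others, so they stay harmless. If $K\le u+1$, then (4) applies to every request. With positive probability all requests are granted, and so $\mathrm{MDI}_K^L(i)>0$.

**Continuous features.** Every feature is now live in every node. Let $Z\supseteq U^*$ be the set of features with $\mathrm{MDI}_K^L=0$. We claim that, almost surely, all features of $Z$ are harmless in all nodes of the first $L$ levels.

Suppose that a feature $j$ has a positive split in a node. By right-continuity, its gain exceeds some $g>0$ on a window of thresholds. As a competitor's threshold approaches the lower end of its range, the probability of the left child tends to zero, since there are no atoms. The competitor's gain then falls below $g$. So the node is split on $j$, with positive gain, with positive conditional probability. For $j\in Z$, such nodes must therefore have probability zero, which proves the claim.

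Now suppose that the attached feature $i$ lies in $Z$. We check that (4) applies to every request before the last in each of two cases:

- If $|Z|\ge K$, every requested feature has $K-1$ harmless competitors in $Z$.
- If $|Z|\le K-1$ and $K\le u+2$, then $Z=U^*\cup\{i\}$ has exactly $K-1$ elements, and the requested features lie outside $Z$.

In both cases the descent reaches its final node with positive probability. Feature $i$ is not harmless there, which contradicts the claim. Hence $Z\ne U^*$ forces both $K\ge u+3$ and $|Z\setminus U^*|\le K-1-u$. ∎

## B Additional Properties

**Proof of Theorem 4.** Draw $X$ independently of the tree, and let $B_\ell$ be its node at depth $\ell$, with leaves repeated. Then $\mathrm{MDI}(i)$ is the expected sum of the normalized gains $\Delta/P(B_\ell)$ over the splits on $i$ along this path. The path is a Markov chain: it picks a live feature and a threshold, and then picks a child with its conditional probability.

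**Efficiency.** At each step, a given live feature is split in the middle half of its range with probability at least $1/(2n)$. Its range then shrinks to at most $3/4$ of its length, and ranges never grow. So the expected length at depth $\ell$ is at most $(1-1/(8n))^\ell$.

For almost every tree, the nested partitions therefore determine $X$ almost surely. By martingale convergence, $M(B_\ell)/P(B_\ell)\to\mathbb E[Y\mid X]$. The expected gains in the first $\ell$ levels telescope to $\mathbb E\,\phi(M(B_\ell)/P(B_\ell))-\phi(\mathbb EY)$. Bounded convergence completes the argument.

**Invariance.** By Lemma 1, the ranges, child probabilities and normalized gains of attached features depend only on the sides outside $U^*$. While an attached feature is live, one is almost surely chosen after finitely many steps. Erasing the steps on $U^*$ thus gives the chain of the tree grown without $U^*$. If only part of $U^*$ is deleted, the remainder is still a detached set, and the same argument removes it.

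**Decomposition.** Under the assumption on null sets, the range of a feature in a node depends only on the corresponding side. Draw an infinite sequence of independent uniform features. At each step, refine the one-dimensional partition of the drawn feature by one level. After idle steps are erased, the cell containing $X$ follows the chain above.

The vector of counts passes from $k$ to $k+e_i$ with probability $\frac{|k|!}{k_1!\cdots k_n!}n^{-|k|-1}$. This event is independent of $X$ and of the one-dimensional trees. Given the event, the expected normalized gain of the step is $\nu(k+e_i)-\nu(k)$. Sum over $k$. ∎

## C Approximation of the Maximal Gain

**Proof of Theorem 5.** The first $L$ levels contain at most $2^L-1$ splits, which gives the upper bound.

For the lower bound, note that

$$\Phi(B)=\max_{c\in[0,1]}\mathbb E\big[(2cY-c^2)\mathbf 1_{X\in B}\big],\qquad|2cY-c^2|\le1 .$$

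Hence $|\Phi(B)-\Phi(B')|\le P(B\triangle B')$. Take a split on $i$ with gain $\Delta>0$, and let $\eta=\Delta/(18n\Lambda)$. Then $P(S_\eta)\le(2n+1)\Lambda\eta\le\Delta/6$, so a perturbation changes the gain by at most $\Delta/2$. By (2), $\Delta\le\min\{P(B^-),P(B^+)\}$. Thus $\eta$ is admissible.

Lemma 6 makes at most $2n+1$ requests, each granted with conditional probability at least $\eta/n$. So $\mathrm{MDI}_1^L(i)\ge(\Delta/2)(\eta/n)^{2n+1}$. Take the supremum over splits. ∎

## D An Irrelevant Feature with Almost All the Importance

**Proof of Theorem 6.** Let $\sigma_m(x)=(-1)^{\lfloor2mx\rfloor}$. For $0<\rho<1$, a positive integer $m$ and a positive even integer $k$, give $(X_1,X_2)$ the density $1+\rho\,\sigma_k(x_1)\sigma_m(x_2)$. Set

$$2Y-1=\sigma_1(X_1)\,\sigma_k(X_1).$$

Both marginals are uniform, and

$$\mathbb E[2Y-1\mid X_2]=\int_0^1\sigma_1\sigma_k+\rho\,\sigma_m(X_2)\int_0^1\sigma_1=0 .$$

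So $Y\perp X_2$. Also $Y\perp X_2\mid X_1$, because $X_1$ determines $Y$. Thus $X_2$ is irrelevant. By efficiency, the total importance is $V(1)>0$, where

$$V(\rho)=\tfrac12\,\phi\!\left(\tfrac{1+\rho}2\right)+\tfrac12\,\phi\!\left(\tfrac{1-\rho}2\right)-\phi\!\left(\tfrac12\right).$$

Let $Q_m$ be the model in which $X$ is uniform and $\mathbb E[2Y-1\mid X]=\rho\,\sigma_1(X_1)\sigma_m(X_2)$. All the densities involved are positive, so the totally randomized tree has the same law in every model. As $k\to\infty$, the values $P(B)$ and $M(B)$ converge to those of $Q_m$ for every box. By bounded convergence, so does $\mathrm{MDI}_1^L(2)$ for every finite $L$. Since gains are nonnegative,

$$\liminf_{k\to\infty}\mathrm{MDI}(2)\ \ge\ \mathrm{MDI}_{Q_m}(2).\tag{5}$$

We next show that $\mathrm{MDI}_{Q_m}(1)\to0$ as $m\to\infty$. Under $Q_m$, a split on feature 1 has zero gain unless its node straddles the line $x_1=1/2$. Let $a_L$ be the expected total area of the straddling nodes at depth $L$. It does not depend on $m$, and it tends to zero because side lengths shrink (Appendix B). By telescoping, splits on feature 1 at depth $L$ or more contribute at most $a_L(\max\phi-\min\phi)$. For fixed $L$, the contribution of the first $L$ levels tends to zero as $m\to\infty$, since the label mean of each fixed box tends to $1/2$. Letting $L\to\infty$ gives the limit.

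Efficiency now gives $\mathrm{MDI}_{Q_m}(2)\to V(\rho)$. Choose $\rho$ with $V(\rho)>(1-\varepsilon)V(1)$, then take $m$ large, and then take $k$ large using (5). ∎
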